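# Private Query Release from Iterative Constructions: A Proof by One Tangent Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Gupta, Roth and Ullman that every *iterative database construction* yields an accurate, differentially private mechanism for answering queries online. The difficulty is to show that privacy depends on the number of updates to the mechanism's hypothesis, and not on the number of queries. Earlier proofs first reduce the interaction to a small number of private steps, and then prove or invoke a composition theorem.

We give a proof with no such reduction. It uses Bernoulli's inequality, the bound $1+x\le e^x$, and one application of Markov's inequality. It covers the original mechanism with its original parameters, against adaptively chosen queries, and it remains valid with less noise.

## 1 Introduction

Suppose that a hospital lets a researcher ask counting questions about its patients, one after another. If every answer is perturbed independently, then differential privacy [DMNS06] forces the noise to grow polynomially with the number of questions. A better plan is to keep a public guess at the data. The hospital compares each noisy answer with the answer predicted by the guess. When the two are close, it reports the prediction. Otherwise it reports the noisy answer and uses it to improve the guess.

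Gupta, Roth and Ullman [GRU12], generalizing [RR10, HR10], showed that this plan works with any rule for improving the guess that needs only a bounded number $B$ of corrections. They called such a rule an *iterative database construction* (IDC). Their main theorem says that $k$ queries can then be answered privately with error of order $\sqrt B\log k$.

Accuracy is easy to prove. Privacy is harder, because all $k$ rounds read the data, and even a *quiet* round, in which the guess is left alone, reveals something. In this paper we show that the quiet rounds need no separate analysis. Table 1 compares our proof with the earlier ones.

| Proof | Covers the mechanism of [GRU12]? | Treatment of quiet rounds | Summing the privacy loss |
|---|---|---|---|
| Original [HR10, GRU12] | Yes | Three noise ranges, a coupling and a Chernoff bound | Expected-loss lemma and Azuma's inequality |
| Sparse vector [DR14, Vad17] | No: uses noisy thresholds and fresh answer noise | Division into epochs, with a change of variables in each | Advanced composition theorem |
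| Target charging [CL23, LCC+26] | Yes | Mixture decomposition and a tail bound on hidden private draws | A composition theorem |
| This paper | Yes | Same inequality as for update rounds | Markov's inequality |

*Table 1: Ingredients of the privacy proofs.*

### 1.1 Our Results and Techniques

The result we reprove consists of the privacy and utility theorems of [GRU12, Section 4]. Take an IDC that needs at most $B$ updates to reach error $\alpha$, and run the mechanism above with noise scale and threshold
$$\sigma=\frac{1000\sqrt B\,\log(4/\delta)}{\epsilon},\qquad T=4\sigma\log(2k/\beta).$$
Then the mechanism is $(\epsilon,\delta)$-differentially private. If $T\in[4\alpha/3,2\alpha]$, it is also $(5T/4,\beta)$-accurate.

Theorems 4.1 and 4.4 prove this from first principles, and allow $1000$ to be replaced by $12$. For completeness we also derive the resulting bounds for the three IDCs treated in [GRU12]. We do not revisit the separate non-interactive results of that paper.

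The idea is as follows. Let $r$ be the likelihood ratio of one round's outcome under two adjacent databases, so that $r$ is close to $1$ and $\mathbb E[r]=1$. Privacy follows from a bound on $\mathbb E[f(r)]$, where $f(r)=r^{-\lambda}$ and $\lambda$ is large. Since $f$ is convex, each of its tangent lines $\ell$ satisfies
$$\mathbb E[\ell(r)]=\ell(1)\le f(1)=1.$$
Replacing $f$ by $\ell$ costs nothing at the point of contact, and only a second-order factor nearby. *We put the point of contact at the likelihood ratio of the quiet outcome.* A quiet round is then free, and an update costs a factor $1+O(\lambda^2/\sigma^2)$. We never have to estimate how likely an update is.

### 1.2 Related Work

The privacy analysis in [GRU12] follows Hardt and Rothblum [HR10]. It singles out the rounds whose noisy answer lands near the threshold and shows that there are probably few of them. Kaplan, Mansour and Stemmer [KMS21] developed this method further.

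The textbook route [DR14, Vad17] modifies the mechanism so that each stretch between updates is a run of the sparse vector algorithm, which goes back to [DNRRV09]. One proves that each run is private, and then combines the runs by the advanced composition theorem [DRV10]. See [NTU26] for a recent use. Short proofs of advanced composition have three steps: bound a moment of the likelihood ratio in one round, multiply over the rounds, and pass to a tail bound [ACG+16, BS16, Mir17]. We borrow that outline. Our whole privacy proof consists of those three steps, so it is about as long as a proof of the composition theorem alone.

The closest earlier work is the target-charging technique of Cohen and Lyu [CL23]. They observed that all that matters about a round is that it is private and has one designated default outcome, and we adopt this view. They write each round as a mixture of a data-independent branch and a private branch, bound the number of private branches taken, and apply composition. Their analysis already gives noise of the order stated in Theorem 4.1, so we do not claim that rate as new. Liu et al. [LCC+26] sharpen the counting step by stochastic domination, and Nikolov and Tang [NT26] apply an extension of the technique to a layered IDC.

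The product we consider is a supermartingale of the kind used for Rényi privacy filters [FZ21, Léc21]. Charges that depend on the outcome appear in the *ex-post* Rényi privacy of Ghazi et al. [GKK+25], and Claim 4.2 can be read as a guarantee of that type. Our contribution is the tangent-line proof of that claim, which to our knowledge is new. The utility analysis is essentially that of [GRU12].

## 2 Preliminaries

A database over a finite universe $\mathcal X$ is a histogram $\mathcal D\in\mathbb N^{|\mathcal X|}$. Two databases are *adjacent* if $\|\mathcal D-\mathcal D'\|_1\le1$. Throughout, $\mathcal Q$ is a class of real-valued queries of *sensitivity one*, meaning that $|Q(\mathcal D)-Q(\mathcal D')|\le1$ for adjacent databases. The main examples are the *linear queries* $Q(\mathcal D)=\langle Q,\mathcal D\rangle$ with $Q\in[0,1]^{|\mathcal X|}$. Logarithms are natural, and all maps are assumed measurable.

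An *analyst* asks $k$ queries from $\mathcal Q$, choosing each after seeing the previous answers. The *transcript* lists the queries and answers.

**Definition 2.1 (Differential Privacy).** A mechanism is *$(\epsilon,\delta)$-differentially private* if, for every analyst, all adjacent $\mathcal D,\mathcal D'$, and every set $S$ of transcripts,
$$\Pr_{\mathcal D}[S]\le e^\epsilon\Pr_{\mathcal D'}[S]+\delta.$$

**Definition 2.2 (Accuracy).** A mechanism is *$(\alpha,\beta)$-accurate* on $\mathcal D$ if, for every analyst, with probability at least $1-\beta$ all $k$ answers are within $\alpha$ of their values on $\mathcal D$.

The Laplace distribution $\mathrm{Lap}(\sigma)$ has density $g(z)=e^{-|z|/\sigma}/(2\sigma)$. Shifting $z$ by at most $1$ changes $g(z)$ by a factor of at most $e^{1/\sigma}$. If $Z\sim\mathrm{Lap}(\sigma)$, then $\Pr[|Z|>z]=e^{-z/\sigma}$ for $z\ge0$.

For $\lambda\ge1$ and $|x|<1/\lambda$ we have
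$$1-\lambda^2x^2\;\le\;(1+x)^\lambda(1-\lambda x)\;\le\;1. \tag{1}$$
The left inequality is Bernoulli's inequality $1+\lambda x\le(1+x)^\lambda$, multiplied by $1-\lambda x>0$. The right one follows from $(1+x)^\lambda\le e^{\lambda x}$ and $1-\lambda x\le e^{-\lambda x}$.

## 3 Iterative Database Constructions

We recall the definitions of [GRU12]. A *hypothesis* is a data structure $H$ that assigns a value $Q(H)$ to each query. An *update rule* $\mathbf U$ has a fixed starting hypothesis. Given a hypothesis, a query and an estimate of that query's true answer, it returns a new hypothesis.

**Definition 3.1 (Database Update Sequence).** Triples $(H_j,Q_j,\widehat A_j)$, for $j=1,\dots,C$, with $Q_j\in\mathcal Q$, form an *$\alpha$-update sequence* for $\mathbf U$ and $\mathcal D$ if:

1. $H_1$ is the starting hypothesis;
2. $|Q_j(\mathcal D)-Q_j(H_j)|\ge\alpha$ for all $j$;
3. $|Q_j(\mathcal D)-\widehat A_j|<\alpha$ for all $j$;
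4. $H_{j+1}=\mathbf U(H_j,Q_j,\widehat A_j)$ for all $j<C$.

**Definition 3.2 (Iterative Database Construction).** The rule $\mathbf U$ is a *$B(\alpha)$-IDC* for $\mathcal Q$ on $\mathcal D$ if no $\alpha$-update sequence for $\mathbf U$ and $\mathcal D$ is longer than $B(\alpha)$.

Lengths are integers, so we may round $B=B(\alpha)$ down. If $B=0$, the starting hypothesis already has error below $\alpha$ on every query, and the data need not be read. We therefore take $B$ to be a positive integer.

In the examples, $B$ depends on a size parameter of the database, which is public and fixed in advance. Only accuracy relies on the input matching that parameter.

## 4 Query Release from an Iterative Construction

We now state the mechanism of [GRU12], leaving its noise scale and threshold as parameters.

> **Algorithm 1: Online query release**
>
> **Input:** a database $\mathcal D$, an update rule $\mathbf U$, integers $B,k\ge1$, and reals $\sigma,T>0$.
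>
> Let $H$ be the starting hypothesis. For $t=1,\dots,k$, receive $Q_t$, set $\Lambda_t=Q_t(H)$, and proceed as follows.
>
> 1. If $B$ updates have been made, answer $\Lambda_t$ and go to the next round.
> 2. Draw a fresh $Z_t\sim\mathrm{Lap}(\sigma)$ and set $\widehat A_t=Q_t(\mathcal D)+Z_t$.
> 3. If $|\widehat A_t-\Lambda_t|\le T$, answer $\Lambda_t$. Otherwise answer $\widehat A_t$ and *update* $H\leftarrow\mathbf U(H,Q_t,\widehat A_t)$.

In [GRU12] the mechanism halts at the $B$-th update. Step 1 only spells out how any remaining queries are answered. The analyst could perform this step alone: updates occur exactly when the answer differs from $\Lambda_t$, so the transcript determines $H$.

### 4.1 Privacy Analysis

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1]$ and $L=\log(4/\delta)$. For every $\mathbf U$, $T$ and $k$, Algorithm 1 is $(\epsilon,\delta)$-differentially private provided that*
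$$\sigma\ge\frac{8\sqrt{L(B+L)}}{\epsilon}.$$

Since $B,L\ge1$, we have $B+L\le2BL$. Hence every $\sigma\ge12\sqrt B\,L/\epsilon$ qualifies, including the choice made in [GRU12].

*Proof.* We bound the $\lambda$-th moment of the likelihood ratio, discounted by a factor $c$ at each update, where
$$\lambda=\frac{2L}{\epsilon}\ge1,\qquad c=\frac{B}{B+L}.$$
The assumption on $\sigma$ gives $\sigma\ge2$ and $(4\lambda/\sigma)^2\le L/(B+L)=1-c$.

Fix adjacent databases $\mathcal D,\mathcal D'$. By averaging over the analyst's coins, we may assume that the analyst is deterministic. Put $v_t=\widehat A_t$ if round $t$ makes an update, and $v_t=\bot$ otherwise. The vector $v=(v_1,\dots,v_k)$ determines the transcript, and at most $B$ of its entries differ from $\bot$. The prefix $v_{<t}$ determines $Q_t$, $\Lambda_t$ and the number of earlier updates.

Let $p_t$ and $p'_t$ be the densities of $v_t$ given $v_{<t}$ under $\mathcal D$ and $\mathcal D'$, with respect to Lebesgue measure plus a unit mass at $\bot$. After $B$ updates, both are the point mass at $\bot$. Before that,
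$$p_t(y)=g(y-Q_t(\mathcal D))\,\mathbf 1[\,|y-\Lambda_t|>T\,]\quad(y\in\mathbb R),\qquad 
p_t(\bot)=\int_{\Lambda_t-T}^{\Lambda_t+T}g(y-Q_t(\mathcal D))\,dy,$$
and $p'_t$ is given by the same formulas with $\mathcal D'$. As $Q_t$ has sensitivity one, in either case
$$p_t(\bot)>0\qquad\text{and}\qquad e^{-1/\sigma}p_t\le p'_t\le e^{1/\sigma}p_t. \tag{2}$$

All expectations below are under $\mathcal D$. Define
$$W_t=c^{\mathbf 1[v_t\ne\bot]}\left(\frac{p_t(v_t)}{p'_t(v_t)}\right)^{\lambda}.$$

**Claim 4.2.** *For every $t$, $\ \mathbb E[W_t\mid v_{<t}]\le1$.*

*Proof.* Condition on $v_{<t}$ throughout. Let $a=p'_t(\bot)/p_t(\bot)$, and define $X$ by
$$\frac{p'_t(v_t)}{p_t(v_t)}=a(1+X).$$
The left side has mean $1$, so $1/a=1+m$, where $m=\mathbb E[X]$.

By (2), $|X|\le e^{2/\sigma}-1\le4/\sigma$, and therefore $\lambda^2X^2\le1-c<1$. Moreover, $X=0$ when $v_t=\bot$. These two facts give $c^{\mathbf 1[v_t\ne\bot]}\le1-\lambda^2X^2$. Applying the left half of (1) to $X$, and then the right half to $m$, we get
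$$\mathbb E[W_t]\;\le\;(1+m)^\lambda\,\mathbb E\!\left[\frac{1-\lambda^2X^2}{(1+X)^\lambda}\right]\;\le\;(1+m)^\lambda\,\mathbb E[1-\lambda X]\;=\;(1+m)^\lambda(1-\lambda m)\;\le\;1.\qquad\square$$

Using the claim for $t=k,k-1,\dots,1$ gives $\mathbb E[W_1\cdots W_k]\le1$. Let $R=\prod_t p_t(v_t)/p'_t(v_t)$ be the ratio of the two densities of $v$. There are at most $B$ updates, so $W_1\cdots W_k\ge c^BR^\lambda$. Hence
$$\mathbb E[R^\lambda]\le c^{-B}=(1+L/B)^B\le e^L.$$
By Markov's inequality, $\Pr_{\mathcal D}[R>e^\epsilon]\le e^{L-\lambda\epsilon}=e^{-L}\le\delta$. Thus, for every set $S$,
$$\Pr_{\mathcal D}[v\in S]\le\Pr_{\mathcal D}[v\in S,\ R\le e^\epsilon]+\delta\le e^\epsilon\Pr_{\mathcal D'}[v\in S]+\delta.\qquad\blacksquare$$

**Remark 4.3.** The Laplace distribution and the threshold test entered only through (2). The same proof covers any adaptively chosen sequence of $(1/\sigma,0)$-private steps that is stopped after $B$ outputs other than $\bot$. (If $\bot$ has probability zero in some round, take $a=1$ there.) This is the "NotPrior" setting of [CL23] for pure differential privacy.

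### 4.2 Utility Analysis

**Theorem 4.4.** *Let $\mathbf U$ be a $B(\alpha)$-IDC for $\mathcal Q$ on $\mathcal D$, and let $\beta\in(0,1]$. Run Algorithm 1 with $B=B(\alpha)$ and $T=4\sigma\log(2k/\beta)$. If $T\in[4\alpha/3,2\alpha]$, then the algorithm is $(5T/4,\beta)$-accurate on $\mathcal D$.*

*Proof.* We show that when the noise is small, the updates form an update sequence, so that $B$ of them leave nothing to correct.

Draw $Z_1,\dots,Z_k$ in advance. Each exceeds $T/4$ in absolute value with probability $\beta/(2k)$. So with probability at least $1-\beta$, we have $|Z_t|\le T/4$ for all $t$. Assume that this holds.

An answer given in Step 3 is within $T$ of $\widehat A_t$, and hence within $5T/4$ of $Q_t(\mathcal D)$.

It remains to treat Step 1. In every update round,
$$|Q_t(\mathcal D)-\Lambda_t|>3T/4\ge\alpha\qquad\text{and}\qquad|Q_t(\mathcal D)-\widehat A_t|\le T/4<\alpha.$$
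Thus the inputs passed to $\mathbf U$ form an $\alpha$-update sequence. Let $H$ be the hypothesis after $B$ updates. If some $Q\in\mathcal Q$ had $|Q(\mathcal D)-Q(H)|\ge\alpha$, then appending $(H,Q,Q(\mathcal D))$ would give an update sequence of length $B+1$, which is impossible. So every answer given in Step 1 has error below $\alpha\le5T/4$. $\blacksquare$

Theorems 4.1 and 4.4 together prove the main theorem. The rest of the paper recovers its applications.

**Corollary 4.5.** *Suppose that for each $\alpha>0$ we have a rule $\mathbf U_\alpha$ that is a $(K/\alpha^2)$-IDC for $\mathcal Q$ on every database in some family. For $\epsilon,\delta,\beta\in(0,1]$, there is an $(\epsilon,\delta)$-differentially private instance of Algorithm 1 that is $(\alpha^*,\beta)$-accurate on that family, where*
$$\alpha^*=10\,K^{1/4}\sqrt{\frac{\log(4/\delta)\log(2k/\beta)}{\epsilon}}.$$

*Proof.* Take $\alpha=3\alpha^*/5$, $B=\lfloor K/\alpha^2\rfloor$, $T=4\alpha/3$ and $\sigma=\alpha/(3\log(2k/\beta))$. The case $B=0$ was handled in Section 3. Otherwise, with $L=\log(4/\delta)$,
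$$\sigma=\frac{12\sqrt K\,L}{\alpha\epsilon}\ge\frac{12\sqrt B\,L}{\epsilon}.$$
Both theorems therefore apply, and $5T/4=\alpha^*$. $\blacksquare$

**Remark 4.6.** For linear queries on databases of size $n$, multiplicative weights gives $K=4n^2\log|\mathcal X|$, and the median rule gives $K=3n^2\log|\mathcal X|\log(2|\mathcal Q|)$. Both facts are proved in Appendix A. Corollary 4.5 then yields the bounds stated in [GRU12] for these two mechanisms.

## 5 The Frieze/Kannan Construction

The remaining example is the IDC that [GRU12] built from the argument of Frieze and Kannan [FK99], in the general form noted in [TTV09]. We include their short analysis.

For a triple $(H,Q,\widehat A)$, write $s=\operatorname{sign}(\widehat A-Q(H))$. In an update sequence, properties 2 and 3 force $s$ to be the sign of $Q(\mathcal D)-Q(H)$. Therefore
$$s\,\bigl(Q(\mathcal D)-Q(H)\bigr)\ge\alpha. \tag{3}$$

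The hypotheses are vectors $H\in\mathbb R^{|\mathcal X|}$, with $Q(H)=\langle Q,H\rangle$. The rule starts from $0$ and sets
$$\mathbf U^{FK}_\alpha(H,Q,\widehat A)=H+\frac{s\alpha}{|\mathcal X|}\,Q.$$

**Theorem 5.1 ([GRU12]).** *For linear queries, $\mathbf U^{FK}_\alpha$ is an $(n_2|\mathcal X|/\alpha^2)$-IDC on every database with $\|\mathcal D\|_2^2\le n_2$.*

*Proof.* Let $H'$ be the result of an update. By (3) and $\|Q\|_2^2\le|\mathcal X|$,
$$\|\mathcal D-H\|_2^2-\|\mathcal D-H'\|_2^2=\frac{2\alpha s}{|\mathcal X|}\langle Q,\mathcal D-H\rangle-\frac{\alpha^2\|Q\|_2^2}{|\mathcal X|^2}\ge\frac{\alpha^2}{|\mathcal X|}.$$
The squared distance is initially at most $n_2$ and is never negative. $\blacksquare$

**Remark 5.2.** Corollary 4.5 now applies with $K=n_2|\mathcal X|$. For the cut queries of a graph $(V,E)$, take $n_2=|E|$, $|\mathcal X|=\binom{|V|}2$ and $k=4^{|V|}$. An edge can count twice in a cut between overlapping sets, so we halve the queries and double the answers. For fixed $\delta$ and $\beta$ the error is $O(|V|\,|E|^{1/4}/\sqrt\epsilon)$, as in [GRU12].

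## Appendix A: Two Further Constructions

We verify the values of $K$ in Remark 4.6 by the standard arguments. Queries are linear, $\|\mathcal D\|_1=n$, and $s$ is the sign defined in Section 5. All query values below lie in $[0,n]$. If $\alpha>n$ there is no nonempty update sequence, so we assume $\alpha\le n$.

### A.1 The Median Rule

This rule comes from [RR10], and the sampling argument from [BLR08]. Let $\mathcal Q$ be finite, and put $M=\lceil n^2\log(2|\mathcal Q|)/\alpha^2\rceil$. A *candidate* is a database of $M$ elements, rescaled by $n/M$. A hypothesis $H$ is a set of candidates, initially all of them. The value $Q(H)$ is the median of their answers, or $0$ if $H$ is empty. An update keeps only the candidates $Y$ with $s(Q(Y)-Q(H))>0$.

Form a candidate by sampling $M$ elements independently from $\mathcal D$. By Hoeffding's inequality, it has error at least $\alpha$ on some query with probability at most $2|\mathcal Q|e^{-2M\alpha^2/n^2}<1$. So some candidate has error below $\alpha$ on every query, and by (3) it is never removed.

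There are at most $|\mathcal X|^M$ candidates, and each update removes at least half of those remaining. An update sequence therefore has length at most
$$M\log_2|\mathcal X|\le\frac{3n^2\log|\mathcal X|\log(2|\mathcal Q|)}{\alpha^2}.$$

### A.2 The Multiplicative Weights Rule

This analysis follows [HR10]. A hypothesis is a probability vector $h$ on $\mathcal X$, initially uniform, with $Q(h)=n\langle Q,h\rangle$. An update sets $h'(i)\propto h(i)e^{s\eta Q(i)}$, where $\eta=\alpha/(2n)\le1/2$.

Let $d=\mathcal D/n$, and consider the relative entropy $\Phi(h)=\sum_i d(i)\log(d(i)/h(i))$. It is nonnegative and initially at most $\log|\mathcal X|$. Using $e^z\le1+z+z^2$ for $|z|\le1$, then $\log(1+z)\le z$, and finally (3), we obtain
$$\Phi(h)-\Phi(h')=s\eta\langle Q,d\rangle-\log\sum_i h(i)e^{s\eta Q(i)}\;\ge\; s\eta\langle Q,d-h\rangle-\eta^2\;\ge\;\frac{\alpha^2}{4n^2}.$$
An update sequence therefore has length at most $4n^2\log|\mathcal X|/\alpha^2$.
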